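# The Minimax Loss of Temporal-Difference Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online prediction of discounted returns from linear features when features and rewards form an arbitrary sequence, as in the model of Schapire and Warmuth (1996). We determine the minimax square loss exactly, for every discount factor $\gamma$, horizon and comparator loss. The optimal excess loss depends on the effective horizon $1/(1-\gamma)$ through the square root of the factors in their bound for $\lambda=1$. We also give a closed-form guarantee for every trace parameter $\lambda$ and every strongly convex regularizer, which covers exponentiated-gradient TD. For Sutton's original update, we show that the best constant step size has worst-case loss of order $(1-\gamma)^{-3/2}(1-\gamma\lambda)^{-1/2}$ on noiseless data, whereas the optimum is of order $(1-\gamma)^{-1}$. Finally, we obtain the sharp constant in the Tsitsiklis–Van Roy approximation bound, along with a finite-time version that needs no mixing assumption.

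## 1 Introduction

Value prediction is the task of forecasting, from a feature vector $\phi_t\in\mathbb R^m$, the return
$$y_t=r_t+\gamma r_{t+1}+\gamma^2r_{t+2}+\cdots,\qquad \gamma\in[0,1).$$
It differs from online regression in that the label $y_t$ is never revealed. Temporal-difference (TD) methods [16] learn from the differences between successive predictions instead.

We work in the worst-case model of Schapire and Warmuth [13]. A *data sequence* consists of pairs $(\phi_t,r_t)_{t\le T}$ and a real number $y_{T+1}$ that stands for all later rewards. The returns are given by $y_t=r_t+\gamma y_{t+1}$. In round $t$ the learner sees $\phi_t$, predicts $\hat y_t\in\mathbb R$, and then sees $r_t$. Its loss and that of a linear predictor $u$ are
$$L_T=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad L_T(u)=\sum_{t=1}^T(y_t-u^\top\phi_t)^2 .$$

Suppose that $\|\phi_t\|_2\le X$ and that some $u$ has $\|u\|_2\le U$ and $L_T(u)\le K$. Schapire and Warmuth introduced a variant TD\*($\lambda$) of Sutton's algorithm. In terms of $X$, their guarantees are
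$$L_T\le\frac{(\sqrt K+UX)^2}{1-\gamma^2}\quad(\lambda=0),\qquad L_T\le\Big(\sqrt K+\frac{UX}{1-\gamma}\Big)^2\quad(\lambda=1).\tag{1}$$
Their work leaves three questions unanswered.

1. What is the smallest achievable loss? Under a bound on the features, their upper and lower bounds meet when $K=0$ or $\gamma=0$, but not in general.
2. Is there a closed-form guarantee for $0<\lambda<1$, from which $\lambda$ can be chosen?
3. Does the exponentiated-gradient version of TD admit a worst-case guarantee?

There are two reasons to study this model. The observations of a learning agent are often neither Markovian nor stationary, for instance because its policy keeps changing. Moreover, an inequality that holds on every sequence can be applied to a random trajectory however slowly that trajectory mixes.

### 1.1 Contributions

We answer all three questions. Our starting point is the analysis of distributed online regression by Yuan, Proutiere and Shi [20]. They bound the disagreement between nodes by a geometrically weighted sum of gradients. They then control the accumulated gradients through the loss itself, so that no boundedness assumption is needed.

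We carry this argument from networks over to time. The disagreement is now between the TD learner and a hypothetical learner that knows all future TD errors. The trace decay $\gamma\lambda$ takes the place of the second singular value of the averaging matrix. The gradient of a single round is no longer bounded by the loss of that round, but a sharp inequality of this kind holds after summing over rounds.

The results are as follows.

- **All traces and geometries.** Theorem 1 is a closed-form bound for every $\lambda$ and every strongly convex regularizer. At $\lambda=1$ it replaces the factor $1/(1-\gamma)$ in (1) by $\sqrt{(1+\gamma)/(1-\gamma)}$.
- **The minimax loss.** In the Euclidean case, the minimax loss is exactly $c^2\sum_{j<T}\gamma^{2j}$, where $c\ge UX$ solves $\sum_{j<T}(c\gamma^j-UX)_+^2=K$ (Theorem 2). When $K=U^2X^2/(1-\gamma)$, this is smaller than both bounds in (1) by a factor of order $1/(1-\gamma)$. Theorem 3 shows that our exponentiated-gradient bound has the optimal order.
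- **Sutton's update.** The unmodified algorithm also has a worst-case guarantee (Theorem 4). However, no choice of $\lambda$ and constant step size gives it the optimal dependence on $\gamma$ (Theorem 5).
- **Random trajectories.** We prove a finite-time bound without mixing, stationarity or projections (Theorem 6). We also find the best possible constant in the approximation bound for the TD($\lambda$) fixed point (Theorem 7).

### 1.2 Related Work

For $\gamma=0$, Cesa-Bianchi, Long and Warmuth [3] showed that the minimax loss is $(\sqrt K+UX)^2$, and Kivinen and Warmuth [7] analyzed the exponentiated-gradient algorithm. The closest work to ours is [13]. Its bound for $\lambda=1$ is expressed through the norm of the eligibility trace and is tight in that parametrization. The second bound in (1) follows because the trace has norm at most $X/(1-\gamma)$.

Forster and Warmuth [4] gave a second-order TD algorithm whose regret is logarithmic in $T$ and linear in $1/(1-\gamma)$. Their bound involves the dimension and a bound on the returns, and does not determine the dependence on $K$. Residual-gradient methods were studied on arbitrary sequences in [9, 15], and exponentiated-gradient TD was studied experimentally in [11].

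For Markov chains, Tsitsiklis and Van Roy [17] proved that TD($\lambda$) converges and bounded the error of its limit. Refinements and optimality questions are treated in [19, 1]. Finite-time analyses include [2, 14, 12, 8], and [6] studies an implicit update different from that of [13]. These analyses measure the distance to the TD fixed point under independence or mixing assumptions. Theorem 6 measures a different quantity, the prediction error along the trajectory.

Two further ideas are borrowed. The hypothetical learner and the provisional returns of Section 3 come from the "forward view" of eligibility traces; see [18]. Predicting by minimizing a cost from which the learner's own loss has been subtracted is the method of $H^\infty$ estimation [5].

Earlier results are recalled here in our notation rather than quoted. Apart from the standard fact (3), our proofs do not depend on them.

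### 1.3 Notation and Terminology

We write $(a)_+=\max\{a,0\}$ and $0^0=1$. Sums over $j<T$ start at $j=0$. The space $\mathbb R^m$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For sequences in $\mathbb R^T$, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. Given $\lambda\in[0,1]$, put
$$\beta=\gamma\lambda,\qquad \Lambda=\frac{1+\beta}{1-\beta},\qquad \sigma=\frac{1-\gamma\beta}{1-\beta^2},\qquad \kappa=\frac{1-\gamma\beta}{\sqrt{(1-\gamma^2)(1-\beta^2)}} .$$
From $0\le\beta\le\gamma$ one obtains
$$\frac1{1+\beta}\le\sigma\le1,\qquad 1\le\kappa^2=\sigma^2\,\frac{1-\beta^2}{1-\gamma^2}\le\frac{1-\beta}{1-\gamma}.\tag{2}$$

## 2 Eligibility Traces

The following assumption is in force throughout. It places no bound on the rewards.

**Assumption 1.** (i) $\|\phi_t\|_*\le X$ for all $t$, where $X>0$. (ii) The set $\mathcal W\subseteq\mathbb R^m$ is nonempty, closed and convex. (iii) The function $\Psi:\mathcal W\to[0,\infty)$ is continuous, and for all $u,u'\in\mathcal W$ and $\tau\in[0,1]$,
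$$\Psi((1-\tau)u+\tau u')\le(1-\tau)\Psi(u)+\tau\Psi(u')-\tau(1-\tau)\|u-u'\|^2 .$$

Let $\Phi(z)=\max_{u\in\mathcal W}\{z^\top u-\Psi(u)/2\}$, and let $M(z)$ be the maximizer. By strong convexity (see [10, Lemma 1]),
$$\|M(z)-M(z')\|\le\|z-z'\|_*,\qquad \Phi(z+z')\le\Phi(z)+z'^\top M(z)+\tfrac12\|z'\|_*^2.\tag{3}$$

Two cases are of particular interest.

- In the *Euclidean case*, $\mathcal W=\mathbb R^m$, $\Psi(u)=\|u\|_2^2$ and $M(z)=z$.
- In the *entropic case*, $\mathcal W$ is the simplex with the $\ell_1$ norm, $\Psi(u)=2\sum_iu_i\ln(mu_i)\le2\ln m$, and $M(z)_i\propto e^{z_i}$. This gives the exponentiated-gradient update.

Fix $U>0$ and $K\ge0$, and write $B=UX$. A data sequence is *admissible* if some $u\in\mathcal W$ has $\Psi(u)\le U^2$ and $L_T(u)\le K$.

### 2.1 Algorithm and Loss Guarantees

> **Algorithm 1: Mirror TD\*($\lambda$).** Start with $z_1=0$ and $e_0=0$. For $t=1,2,\dots$:
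>
> 1. Set $w_t=M(z_t)$, predict $\hat y_t=w_t^\top\phi_t$, and set $e_t=\beta e_{t-1}+\phi_t$.
> 2. On seeing $r_t$ and $\phi_{t+1}$, solve the scalar equation $\delta_t=r_t+\gamma\,\phi_{t+1}^\top M(z_t+\eta\delta_te_t)-\hat y_t$.
> 3. Set $z_{t+1}=z_t+\eta\delta_te_t$.

We take $\eta=\theta/(\sigma\Lambda X^2)$ with $\theta\in(0,1]$. By (2) and (3), the right side of the equation in Step 2 is Lipschitz in $\delta_t$ with constant at most $\gamma\eta X^2/(1-\beta)\le\gamma\theta<1$. Its solution therefore exists and is unique.

In the Euclidean case the solution is
$$\delta_t=\frac{r_t+\gamma w_t^\top\phi_{t+1}-\hat y_t}{1-\gamma\eta\, e_t^\top\phi_{t+1}}.$$
This is the algorithm of [13], and it takes $O(m)$ time per round.

**Theorem 1.** *For every $\lambda\in[0,1]$, $\theta\in(0,1)$, data sequence and $u\in\mathcal W$, Algorithm 1 satisfies*
$$L_T\le\kappa^2\Big(\frac{L_T(u)}{1-\theta}+\frac{\Lambda X^2\Psi(u)}{\theta}\Big).$$
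*With $\theta=B\sqrt\Lambda/(\sqrt K+B\sqrt\Lambda)$, it satisfies on every admissible sequence*
$$L_T\le\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}\left(\sqrt K+B\sqrt{\frac{1+\gamma\lambda}{1-\gamma\lambda}}\right)^2 .$$

### 2.2 Trace Length vs. Loss Trade-off

A longer trace lowers the coefficient $\kappa^2$ of the comparator's loss and raises the coefficient $\kappa^2\Lambda$ of $B^2$. By (2), the latter never exceeds $(1+\gamma)/(1-\gamma)$.

- *No trace.* For $\lambda=0$ we recover the first bound in (1), now in every geometry.
- *Full trace.* For $\lambda=1$ we have $\kappa=1$, and
$$L_T-K\le2B\sqrt{\frac{1+\gamma}{1-\gamma}\,K}+\frac{1+\gamma}{1-\gamma}\,B^2.\tag{4}$$
- *Exponentiated gradient.* These bounds hold against the whole simplex with $B=X\sqrt{2\ln m}$, where $X$ bounds $\|\phi_t\|_\infty$.

## 3 The Minimax Loss

Let $L_T^\star$ be the infimum, over possibly randomized learners, of the largest expected loss on an admissible sequence. Let $c=c_T(K,B)$ be the unique number $c\ge B$ such that
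$$\sum_{j<T}(c\gamma^j-B)_+^2=K,\qquad\text{and put}\qquad \mathcal V_T(K,B)=c^2\sum_{j<T}\gamma^{2j}.$$

### 3.1 Algorithm and Exact Value

In round $t$, all past returns are known up to one unknown number. Indeed, if $y_t=y$, then $y_s$ equals the *provisional return*
$$y_{s|t}(y)=\sum_{i=s}^{t-1}\gamma^{i-s}r_i+\gamma^{t-s}y .$$
The next algorithm fits this number together with the weights. For $K>0$, its parameters are
$$A=\sum_{j<T}(c\gamma^j-B)_+,\qquad \mu=\frac{AX^2}{B},\qquad \omega=\frac{K+AB}{\mathcal V_T(K,B)} .$$

> **Algorithm 2: Minimax TD.** In round $t$, minimize over $(u,y)\in\mathcal W\times\mathbb R$
> $$J_t(u,y)=\mu\Psi(u)+\sum_{s\le t}\big(y_{s|t}(y)-u^\top\phi_s\big)^2-\omega\sum_{s<t}\big(y_{s|t}(y)-\hat y_s\big)^2 ,$$
> and let $\hat y_t$ be the $y$-component of the minimizer.

We show in Appendix B that $J_t$ is strongly convex despite its last term. In the Euclidean case, successive Hessians differ by a rescaling of $y$ and two rank-one terms, so each round takes $O(m^2)$ time.

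**Theorem 2.** *For $K>0$, Algorithm 2 satisfies $L_T\le\mathcal V_T(K,UX)$ on every admissible sequence. In the Euclidean case, for all $m\ge1$, $T\ge1$, $K\ge0$ and $\gamma\in[0,1)$,*
$$L_T^\star=\mathcal V_T(K,UX).$$

Let $\mathcal V_\infty=\lim_T\mathcal V_T$, which is given by the same formulas with infinite sums. Appendix B.3 verifies three consequences.

- The bound for $\lambda=0$ in (1) equals $\mathcal V_\infty$ if and only if $\gamma\sqrt K\le(1-\gamma)B$.
- The right side of (4) is at most $(1+\gamma)^2(\mathcal V_\infty-K)$. So TD\*(1) is within a factor $4$ of the optimal excess loss over long horizons.
- As $K\to\infty$, $\mathcal V_\infty-K\sim2B\sqrt{K(1+\gamma)/(1-\gamma)}$. So the leading constant in (4) is optimal.

### 3.2 The Simplex

**Theorem 3.** *In the entropic case, let $m=2^k$ and $T=k\ell$ for positive integers $k,\ell$, and let $U^2=2\ln m$. Then*
$$(1-\gamma^\ell)^2\,\mathcal V_\ell\big(K,X\sqrt{\log_2m}\big)\le L_T^\star\le\mathcal V_T\big(K,X\sqrt{2\ln m}\big).$$

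As $\ell\to\infty$, the two sides differ only by a factor $\sqrt{2\ln2}<1.18$ in the second argument. Exponentiated-gradient TD\*(1) therefore has excess loss of optimal order in $K$, $m$ and $\gamma$.

## 4 Sutton's Update

Sutton's algorithm evaluates the next feature vector at the current weights. It replaces Step 2 of Algorithm 1 by
$$\delta_t=r_t+\gamma w_t^\top\phi_{t+1}-w_t^\top\phi_t.\tag{5}$$

**Theorem 4.** *Let $\lambda\in[0,1]$, $\theta\in(0,1)$ and $\eta=\theta(1-\beta)^2/(7\kappa X^2)$. With the update (5), for every data sequence and $u\in\mathcal W$,*
$$L_T\le\frac{\kappa^2}{(1-\theta)^2}L_T(u)+\frac{14\,\kappa^3X^2\Psi(u)}{\theta(1-\theta)(1-\beta)^2}.$$

The second term is larger than in Theorem 1. The next result shows that this cannot be avoided.

**Theorem 5.** *Consider the Euclidean case with $m\ge2$, $\gamma\ge0.99$ and any $\lambda\in[0,1]$. Let $W(\eta)$ be the supremum of $L_T$ under (5), over all $T$ and all admissible sequences with $K=0$. Then $W(\eta)=\infty$ whenever*
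$$\eta X^2\ge61\,(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2},\tag{6}$$
*and*
$$\frac1{122}\le\frac{(1-\gamma)^{3/2}(1-\gamma\lambda)^{1/2}}{U^2X^2}\,\inf_{\eta>0}W(\eta)\le56 .$$

On the same sequences, TD\*($\lambda$) has loss at most $2U^2X^2/(1-\gamma)$ for every $\lambda$. The modification made in [13] thus improves the worst case by a power of the effective horizon.

## 5 Random Trajectories

### 5.1 Finite-Time Error

Let $(\mathcal F_t)$ be a filtration such that $\phi_t$ and $r_{t-1}$ are $\mathcal F_t$-measurable, and suppose the returns are square integrable. The *value* in round $t$ is $v_t=\mathbb E[y_t\mid\mathcal F_t]$. No other structure is assumed.

**Theorem 6.** *Suppose $\mathbb E(r_t+\gamma v_{t+1}-v_t)^2\le s^2$ for all $t<T$. For $\theta\in(0,1/2)$ and every fixed $u\in\mathcal W$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T(v_t-\hat y_t)^2\le\frac{\kappa^2}{1-2\theta}\,\mathbb E\sum_{t=1}^T(v_t-u^\top\phi_t)^2+\frac{1+\gamma}{1-\gamma}\Big(\frac{X^2\Psi(u)}\theta+2\theta s^2T\Big).$$

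With $\theta=1/(4\sqrt T)$, the average squared error is at most $(1+O(T^{-1/2}))\kappa^2$ times that of $u$, plus $O(T^{-1/2})$.

### 5.2 The Fixed Point

Consider a finite Markov chain with transition matrix $P$, positive stationary distribution $\pi$ and value function $v$. Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the span of the features. The TD($\lambda$) fixed point is the element $\hat v$ of that span satisfying
$$\Pi\,(I-\beta P)^{-1}(I-\gamma P)(v-\hat v)=0 .$$
The bound of [17], in its usual refined form (see [19]), is
$$\|v-\hat v\|_\pi\le\frac{\|v-\Pi v\|_\pi}{\sqrt{1-\alpha^2}},\qquad \alpha=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

**Theorem 7.** *For every such chain and every choice of features,*
$$\|v-\hat v\|_\pi\le\kappa\,\|v-\Pi v\|_\pi,\qquad\text{where}\quad\kappa=\frac1{\sqrt{1-\rho^2}},\quad\rho=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.$$
*For every $\gamma$ and $\lambda$, a two-state chain with one feature attains equality with both sides positive.*

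We have $\rho<\alpha$ whenever $0<\gamma,\lambda<1$. For example, as $\lambda=\gamma\to1$, the squared constant improves from $4/3$ to $9/8$.

## 6 Conclusions

We have determined the worst-case cost of predicting discounted returns with linear features. TD\*(1) attains the optimal excess loss up to a constant, and Sutton's update with a constant step size does not.

Several questions remain. As in [13], our optimal tunings use $K$ and $U$, and adapting to them is complicated by the fact that the learner never observes its loss. We do not know whether $\mathcal V_T$ can be attained exactly in $O(m)$ time per round, nor the exact value on the simplex. We have not addressed control, where the learner's actions affect the data.

## Appendix A. Proof of Theorem 1

### A.1 Key Lemmas

The first lemma bounds the disagreement with the hypothetical learner. It holds however the numbers $\delta_t$ are produced.

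**Lemma 1.** *Let $\delta_1,\dots,\delta_T$ be real numbers, and define $e_t,z_t,w_t$ as in Steps 1 and 3 of Algorithm 1. Put*
$$g_{T+1}=0,\qquad g_t=\delta_t+\beta g_{t+1},\qquad\tilde z_t=\eta\sum_{s<t}g_s\phi_s .$$

*(i) For $1\le t\le T+1$, $\ \tilde z_t-z_t=\eta\beta g_te_{t-1}$.*

*(ii) For all $u\in\mathcal W$, $\ 2\sum_{t=1}^Tg_t\phi_t^\top(u-w_t)\le\Psi(u)/\eta+\eta\Lambda X^2|g|^2$.*

*Proof.* (i) Both sides vanish at $t=1$. If the identity holds at $t$, then
$$\tilde z_{t+1}-z_{t+1}=\eta(\beta g_te_{t-1}+g_t\phi_t-\delta_te_t)=\eta(g_t-\delta_t)e_t=\eta\beta g_{t+1}e_t .$$

(ii) Let $\tilde w_t=M(\tilde z_t)$. By (3) and $\Phi(0)\le0$,
$$\tilde z_{T+1}^\top u-\tfrac12\Psi(u)\le\Phi(\tilde z_{T+1})\le\sum_t\Big(\eta g_t\phi_t^\top\tilde w_t+\tfrac12\eta^2X^2g_t^2\Big).$$
Hence $2\sum_tg_t\phi_t^\top(u-\tilde w_t)\le\Psi(u)/\eta+\eta X^2|g|^2$.

Since $\|e_{t-1}\|_*\le X/(1-\beta)$, part (i) and (3) give $\|\tilde w_t-w_t\|\le\eta X|g_t|\beta/(1-\beta)$. Therefore
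$$2\sum_tg_t\phi_t^\top(\tilde w_t-w_t)\le\frac{2\beta}{1-\beta}\,\eta X^2|g|^2 .$$
Add the two estimates and use $1+2\beta/(1-\beta)=\Lambda$. ∎

The second lemma replaces the self-bounding property of the square loss. It is the Möbius case of von Neumann's inequality, and has a short direct proof.

**Lemma 2.** *Let $S$ be a linear map of norm at most one on a finite-dimensional real inner product space. If $f=(I-\beta S)^{-1}(I-\gamma S)\varepsilon$, then*
$$|f|^2+\frac{\sigma^2}{\kappa^2}|\varepsilon|^2\le2\sigma\langle f,\varepsilon\rangle .$$

*Proof.* Let $x=(I-\beta S)^{-1}\varepsilon$, so that $\varepsilon=x-\beta Sx$ and $f=x-\gamma Sx$. Then
$$\begin{aligned}2(1-\gamma\beta)\langle f,\varepsilon\rangle-(1-\beta^2)|f|^2-(1-\gamma^2)|\varepsilon|^2&=|\gamma\varepsilon-\beta f|^2-|\varepsilon-f|^2\\&=(\gamma-\beta)^2\big(|x|^2-|Sx|^2\big)\ge0 .\end{aligned}$$
Divide by $1-\beta^2$. ∎

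### A.2 Proof of the theorem

Let $S$ be the shift on $\mathbb R^T$, defined by $(Sx)_t=x_{t+1}$ for $t<T$ and $(Sx)_T=0$. Put $\varepsilon_t=y_t-\hat y_t$ and $\nu_t=y_t-u^\top\phi_t$, so that $\phi_t^\top(u-w_t)=\varepsilon_t-\nu_t$.

For $t<T$, Step 2 gives $\delta_t=r_t+\gamma\hat y_{t+1}-\hat y_t=\varepsilon_t-\gamma\varepsilon_{t+1}$. The value of $\delta_T$ does not affect the first $T$ predictions, so we may apply Lemma 1 with $\delta_T=\varepsilon_T$. Then $g=(I-\beta S)^{-1}(I-\gamma S)\varepsilon$.

Multiplying Lemma 1(ii) by $\sigma$ and applying Lemma 2 yields
$$(1-\theta)|g|^2+\frac{\sigma^2}{\kappa^2}L_T\le2\sigma\langle g,\nu\rangle+\frac{\sigma^2\Lambda X^2\Psi(u)}\theta.\tag{7}$$
The first claim follows from $2\sigma\langle g,\nu\rangle\le(1-\theta)|g|^2+\sigma^2|\nu|^2/(1-\theta)$. The second follows by substituting $\theta$ when $K>0$. When $K=0$ we have $\nu=0$ and $\theta=1$, and it follows directly from (7). ∎

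## Appendix B. Proofs of Theorems 2 and 3

### B.1 Key Lemma

Write $N_t=\sum_{j<t}\gamma^{2j}$. Changing the unknown return by $b$ moves the provisional returns by a geometric sequence of squared length $b^2N_t$. The lemma bounds this movement by the two convex terms of $J_t$.

**Lemma 3.** *Let $K>0$. For all $t\le T$, $d\in\mathbb R^m$ and $b\in\mathbb R$,*
$$\mu\|d\|^2+\sum_{s\le t}\big(\gamma^{t-s}b-d^\top\phi_s\big)^2\ge\omega N_tb^2 .$$

*Proof.* The case $b=0$ is trivial, so by homogeneity we take $b=1$. Let $x=X\|d\|$ and $Q_t=\sum_{j<t}(\gamma^j-x)_+^2$. Since $|d^\top\phi_s|\le x$, it suffices to show that
$$\frac{(A/B)x^2+Q_t}{N_t}\ge\omega.\tag{8}$$

The left side of (8) is nonincreasing in $t$. This is clear when $\gamma=0$. When $\gamma>0$, $N_t$ increases with $t$, and $Q_t/N_t$ is a weighted average of the first $t$ terms of the nonincreasing sequence $(1-x\gamma^{-j})_+^2$, with weights $\gamma^{2j}$. We may therefore take $t=T$.

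Let $a_j=(c\gamma^j-B)_+$ for $j<T$. Then $\sum a_j^2=K$, $\sum a_j=A$, and $c\sum a_j\gamma^j=\sum a_j(a_j+B)=K+AB$. Using $\gamma^j\le(\gamma^j-x)_++x$ and the Cauchy–Schwarz inequality twice,
$$\frac{K+AB}c\le\sqrt{KQ_T}+Ax\le\sqrt{K+AB}\,\sqrt{Q_T+(A/B)x^2}.$$
Thus $Q_T+(A/B)x^2\ge(K+AB)/c^2=\omega N_T$, which is (8). ∎

### B.2 Proof of Theorem 2

*Upper bound.* Let $p,p'\in\mathcal W\times\mathbb R$ have difference $(d,b)$. Apart from $\mu\Psi$, the function $J_t$ is quadratic. Assumption 1 therefore gives
$$J_t((1-\tau)p+\tau p')\le(1-\tau)J_t(p)+\tau J_t(p')-\tau(1-\tau)D,\tag{9}$$
where
$$D=\mu\|d\|^2+\sum_{s\le t}(\gamma^{t-s}b-d^\top\phi_s)^2-\omega(N_t-1)b^2 .$$
Lemma 3 gives $D\ge\omega b^2$. It follows that also $D\ge\mu\|d\|^2-(N_t-1)D$, that is, $D\ge\mu\|d\|^2/N_t$. So $J_t$ is strongly convex and has a unique minimizer.

Take $p$ in (9) to be that minimizer. Bound the left side from below by $J_t(p)$, divide by $\tau$, and let $\tau\downarrow0$. This gives
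$$J_t(u,y)-\omega(y-\hat y_t)^2\ge\min J_t\qquad\text{for all }(u,y).\tag{10}$$

For $s\le t$ we have $y_{s|t+1}(y)=y_{s|t}(r_t+\gamma y)$. Hence
$$J_{t+1}(u,y)=J_t(u,r_t+\gamma y)-\omega(r_t+\gamma y-\hat y_t)^2+(y-u^\top\phi_{t+1})^2 ,$$
which is at least $\min J_t$ by (10). Since $J_1\ge0$, we conclude that $\min J_T\ge0$.

Now apply (10) with $t=T$ and $y=y_T$, for which $y_{s|T}(y_T)=y_s$. If $u$ witnesses admissibility, then
$$\omega L_T\le\mu\Psi(u)+L_T(u)\le AB+K=\omega\,\mathcal V_T(K,B).$$

A sequence that is admissible for $K=0$ is admissible for every $K>0$, and $\mathcal V_T$ is continuous in $K$. So $L_T^\star\le\mathcal V_T$ also holds at $K=0$.

*Lower bound.* We use one coordinate only. Let $\phi_t=\min\{X,c\gamma^{T-t}/U\}$. Let $r_t=0$ for $t<T$, $r_T=\pm c$ and $y_{T+1}=0$, so that $y_t=\pm c\gamma^{T-t}$. The comparator $u=\pm U$ has loss $\sum_{j<T}(c\gamma^j-B)_+^2=K$, so both sequences are admissible.

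All $T$ predictions are made before the sign is revealed. Averaged over the two signs, the expected loss is
$$\sum_t\big(\mathbb E\hat y_t^2+c^2\gamma^{2(T-t)}\big)\ge\mathcal V_T(K,B).\qquad∎$$

### B.3 Consequences of Theorem 2

Let $T=\infty$ and $N=1/(1-\gamma^2)$. The equation defining $c$ gives $c\le B+\sqrt K$, with equality exactly when $\gamma(B+\sqrt K)\le B$. This is the first consequence.

Next, $(c\gamma^j-B)_+\le(c-B)\gamma^j$, so $\sqrt K\le(c-B)\sqrt N$. Therefore
$$\mathcal V_\infty-K\ge2B\sqrt{NK}+NB^2 .$$
The second consequence follows because $(1+\gamma)/(1-\gamma)=(1+\gamma)^2N$.

Finally,
$$\frac{\mathcal V_\infty-K}c=\sum_{j\ge0}\frac{c^2\gamma^{2j}-(c\gamma^j-B)_+^2}c .$$
The $j$th term lies in $[0,2B\gamma^j]$ and tends to $2B\gamma^j$ as $K\to\infty$. By dominated convergence, $\mathcal V_\infty-K\sim2Bc/(1-\gamma)$. Since $\mathcal V_\infty=c^2N$, we also have $c\sim\sqrt{K/N}$, which gives the third consequence.

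### B.4 Proof of Theorem 3

The upper bound was proved in B.2. For the lower bound, let $c=c_\ell(K/k,X)$. Given $s\in\{-1,1\}^k$, set $r_{i\ell}=(1-\gamma^\ell)c\,s_i$ for $1\le i\le k$, and set all other rewards and $y_{T+1}$ to zero. For $t=i\ell-j$ with $0\le j<\ell$, the return is
$$y_t^s=(1-\gamma^\ell)\,c\,\gamma^j\sum_{i'=i}^k\gamma^{(i'-i)\ell}s_{i'},\qquad\text{so}\quad|y_t^s|\le c\gamma^j .$$

Index the $m$ coordinates by sign vectors, and let coordinate $s$ of $\phi_t$ be $y_t^s$ clipped to $[-X,X]$. These features do not depend on which sign vector generates the rewards. The vertex indexed by that vector has loss at most $k\sum_{j<\ell}(c\gamma^j-X)_+^2=K$.

Draw the sign vector uniformly at random. In round $t=i\ell-j$ the prediction does not depend on $s_i$, so its expected loss is at least $(1-\gamma^\ell)^2c^2\gamma^{2j}$. The total is at least $(1-\gamma^\ell)^2k\,\mathcal V_\ell(K/k,X)$. By scaling, $k\,\mathcal V_\ell(K/k,X)=\mathcal V_\ell(K,X\sqrt k)$. ∎

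## Appendix C. Proof of Theorem 4

We keep the notation of A.2, including $\delta_T=\varepsilon_T$. Under (5) we have $\delta=(I-\gamma S)\varepsilon-\zeta$, where $\zeta_T=0$ and, for $t<T$,
$$\zeta_t=\gamma\phi_{t+1}^\top(w_{t+1}-w_t),\qquad|\zeta_t|\le\frac{\eta X^2}{1-\beta}|\delta_t| .$$

Let $f=(I-\beta S)^{-1}(I-\gamma S)\varepsilon$ and $\tau=\eta X^2/(1-\beta)^2=\theta/(7\kappa)$. Since $|\delta|\le2|g|$,
$$|f-g|\le\frac{|\zeta|}{1-\beta}\le2\tau|g|,\qquad\text{and hence}\quad|f|^2\ge(1-4\tau)|g|^2 .$$
Put $E=\sigma|\varepsilon|/\kappa$. By Lemma 2,
$$2\sigma\langle g,\varepsilon\rangle\ge|f|^2+E^2-4\tau\kappa|g|E\ge(1-4\tau-2\tau\kappa)|g|^2+(1-2\tau\kappa)E^2 .$$
On the other hand, $\sigma\eta\Lambda X^2\le\tau$, so Lemma 1(ii) gives
$$2\sigma\langle g,\varepsilon\rangle\le2\sigma|g||\nu|+\sigma\Psi(u)/\eta+\tau|g|^2 .$$
Since $5\tau+2\tau\kappa\le\theta$, these two inequalities imply
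$$(1-\theta)E^2\le2\sigma|g||\nu|-(1-\theta)|g|^2+\frac{\sigma\Psi(u)}\eta\le\frac{\sigma^2L_T(u)}{1-\theta}+\frac{\sigma\Psi(u)}\eta .$$
Substitute $E^2=\sigma^2L_T/\kappa^2$ and the value of $\eta$, and use $\sigma\ge1/2$. ∎

## Appendix D. Proof of Theorem 5

Fix $u$ with $\|u\|_2=U$. Given any features, take $y_t=u^\top\phi_t$ and $r_t=y_t-\gamma y_{t+1}$, so that $L_T(u)=0$. The error vector $x_t=u-w_t$ starts at $u$ and obeys
$$\delta_t=x_t^\top(\phi_t-\gamma\phi_{t+1}),\qquad x_{t+1}=x_t-\eta\delta_te_t,\qquad\varepsilon_t=x_t^\top\phi_t.\tag{11}$$

### D.1 Key Lemma

**Lemma 4.** *Suppose $\gamma\ge0.99$ and (6) holds. There is a block $\phi_1,\dots,\phi_n\in\mathbb R^2$ of vectors of norm at most $X$ with the following property. If (11) is run from $x_1=(1,0)$ and $e_0=0$, with $\phi_{n+1}=0$, then $\|x_{n+1}\|_2>1$ and $\sum_{t\le n}\varepsilon_t^2>0$.*

*Proof. Step 1: an energy identity.* Apply Lemma 1(i) with $T=n$. The vectors $\tilde x_t=x_t-\eta\beta g_te_{t-1}$ satisfy $\tilde x_{t+1}=\tilde x_t-\eta g_t\phi_t$, and they agree with $x_t$ at $t=1$ and $t=n+1$. Expanding the squares gives
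$$\|x_{n+1}\|_2^2-1=-2\eta\langle g,\varepsilon\rangle+\eta^2\sum_{t\le n}g_t^2\big(\|\phi_t\|_2^2+2\beta e_{t-1}^\top\phi_t\big).\tag{12}$$

*Step 2: prescribing the TD errors.* Let $n$ be a multiple of $3$. Let $\psi_1,\dots,\psi_n$ repeat the pattern $(X/2,X/2,0)$, and put $\psi_{n+1}=0$ and $e_t^0=\sum_{s\le t}\beta^{t-s}\psi_s$.

Given any $\delta^0\in\mathbb R^n$, define $q$ forward from $q_1=0$, and then $a$ backward from $a_{n+1}=0$, by
$$q_{t+1}=q_t-\eta\delta_t^0e_t^0,\qquad a_t=\gamma a_{t+1}+\delta_t^0-q_t(\psi_t-\gamma\psi_{t+1}).$$
Take $\phi_t=(\tau a_t,\psi_t)$, which has norm at most $X$ for small $\tau>0$. Induction in (11) shows that, as $\tau\to0$ with $n$ fixed,
$$x_t=(1,\tau q_t)+O(\tau^2),\qquad\delta_t=\tau\delta_t^0+O(\tau^2),\qquad\varepsilon_t=\tau\varepsilon_t^0+O(\tau^2),$$
where $\varepsilon_t^0=a_t+q_t\psi_t$. The two recursions give $\varepsilon_{n+1}^0=0$ and
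$$\varepsilon_t^0-\gamma\varepsilon_{t+1}^0=(1+p_t)\delta_t^0,\qquad p_t=\gamma\eta e_t^0\psi_{t+1}.$$

Let $g^0=(I-\beta S)^{-1}\delta^0$. Since $\psi\ge0$, the last sum in (12), divided by $\tau^2$, has a nonnegative limit. It therefore suffices to find $n$ and $\delta^0$ with $\langle g^0,\varepsilon^0\rangle<0$. This inequality also forces $\varepsilon^0\ne0$.

*Step 3: a negative direction.* Along $t\equiv1\pmod3$, $p_t$ converges geometrically to
$$p=\gamma\eta\frac{X^2}4\cdot\frac{1+\beta^2}{1-\beta^3}\ge\frac{\gamma\eta X^2}{6(1-\beta)} .$$
For $t\equiv2\pmod3$ we have $p_t=0$. Put
$$d=(1,\,-1-p/2,\,0),\qquad d'=(1+p,\,-1-p/2,\,0),$$
and let $\delta^0$ repeat the pattern $d$. Then $(1+p_t)\delta_t^0$ approaches the periodic pattern $d'$ geometrically.

Let $C$ be the cyclic shift on $\mathbb R^3$, $(Cx)_i=x_{i+1}$. Up to errors $O(\gamma^t+\gamma^{n-t})$, uniformly in $n$, the sequences $g^0$ and $\varepsilon^0$ repeat the patterns $(I-\beta C)^{-1}d$ and $(I-\gamma C)^{-1}d'$. Consequently
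$$\langle g^0,\varepsilon^0\rangle=\frac n3\,\Gamma+O(1),\qquad\Gamma=\big\langle(I-\beta C)^{-1}d,\,(I-\gamma C)^{-1}d'\big\rangle .$$

The means of $d$ and $d'$ are $-p/6$ and $p/6$. On the plane orthogonal to the constants, $C$ is a rotation by $120^\circ$, so both inverses have norm at most one there. Writing $h=((1-\beta)(1-\gamma))^{-1/2}$, we obtain
$$\Gamma\le-\frac{h^2p^2}{12}+|d|\,|d'|\le-\frac{h^2p^2}{12}+2(1+p)^2 .$$

Since $\gamma\ge0.99$, we have $h\ge10$, and (6) gives $p\ge10/h$. Hence $hp/(1+p)\ge10h/(h+10)\ge5>\sqrt{24}$, and $\Gamma<0$. Choose $n$ large, and then $\tau$ small. ∎

### D.2 Proof of the theorem

*Large steps.* Suppose (6) holds. The dynamics (11) are linear in $x$ and commute with rotations. So from any error vector $x\ne0$ in the plane and a zero trace, a rotated copy of the block in Lemma 4 strictly increases $\|x\|_2$. It also incurs loss $\ell_0\|x\|_2^2$ for a constant $\ell_0>0$.

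Concatenate such blocks, separated by runs of zero features. Within a run, $\delta_t=0$ except in its last round. In that round $\delta_t$ does not depend on the length of the run, while the trace tends to zero as the run gets longer. The state at the start of the next block thus tends to $x$ with zero trace, where $x$ is the error left by the previous block.

By continuity, long enough runs ensure that no block decreases $\|x\|_2$ and that each block incurs loss at least $\ell_0U^2/2$. Hence $W(\eta)=\infty$.

*Small steps.* Take $\phi_t=\tau u/U$ for all $t$, with $0<\tau\le X$ so small that $b=\eta\tau^2(1-\gamma)/(1-\beta)<1$. By (11), $\|x_{t+1}\|_2\ge(1-b)\|x_t\|_2$. Thus
$$W(\eta)\ge\tau^2U^2\sum_{t\ge0}(1-b)^{2t}\ge\frac{U^2(1-\beta)}{2\eta(1-\gamma)} .$$
When (6) fails, this gives the stated lower bound.

*Upper bound.* Apply Theorem 4 with $\theta=1/2$, and use $\kappa^2\le(1-\beta)/(1-\gamma)$. ∎

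## Appendix E. Proofs of Theorems 6 and 7

### E.1 Proof of Theorem 6

Now let $\varepsilon_t=v_t-\hat y_t$ and $\nu_t=v_t-u^\top\phi_t$. Both are $\mathcal F_t$-measurable. They are also square integrable, by induction, because the contraction in Step 2 bounds $|\delta_t|$ by a constant multiple of $|r_t|+\|w_t\|$.

Put $\xi_t=r_t+\gamma v_{t+1}-v_t$ for $t<T$, and $\xi_T=0$. Then $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Taking $\delta_T=\varepsilon_T$, we have $\delta=(I-\gamma S)\varepsilon+\xi$. Hence $g=f+n$, where
$$f=(I-\beta S)^{-1}(I-\gamma S)\varepsilon,\qquad n_t=\sum_{i=t}^T\beta^{i-t}\xi_i .$$

Since $\mathbb E[n_t\mid\mathcal F_t]=0$, we have $\mathbb E\langle n,\varepsilon-\nu\rangle=0$. By the orthogonality of the $\xi_i$ and by (2),
$$\mathbb E|n|^2\le\frac{s^2T}{1-\beta^2}\le\sigma^2\Lambda s^2T .$$

Multiply Lemma 1(ii) by $\sigma$, use $|g|^2\le2|f|^2+2|n|^2$ and Lemma 2, and take expectations:
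$$(1-2\theta)\,\mathbb E|f|^2+\frac{\sigma^2}{\kappa^2}\,\mathbb E|\varepsilon|^2\le2\sigma\,\mathbb E\langle f,\nu\rangle+\sigma^2\Lambda\Big(\frac{X^2\Psi(u)}\theta+2\theta s^2T\Big).$$
The claim follows from $2\sigma\langle f,\nu\rangle\le(1-2\theta)|f|^2+\sigma^2|\nu|^2/(1-2\theta)$ and $\kappa^2\Lambda\le(1+\gamma)/(1-\gamma)$. ∎

### E.2 Proof of Theorem 7

The identity $(1-\gamma\beta)^2-(\gamma-\beta)^2=(1-\gamma^2)(1-\beta^2)$ gives $\kappa^{-2}=1-\rho^2$.

By Jensen's inequality, $P$ has norm at most one on $L^2(\pi)$. So Lemma 2 applies to $F=(I-\beta P)^{-1}(I-\gamma P)$. In particular, $\langle Fx,x\rangle_\pi>0$ for $x\ne0$, so the fixed point exists and is unique.

Let $\varepsilon=v-\hat v$, $\nu=v-\Pi v$ and $f=F\varepsilon$. The vector $\varepsilon-\nu$ lies in the span of the features, and $f$ is orthogonal to that span. Therefore
$$\|f\|_\pi^2+\frac{\sigma^2}{\kappa^2}\|\varepsilon\|_\pi^2\le2\sigma\langle f,\varepsilon\rangle_\pi=2\sigma\langle f,\nu\rangle_\pi\le\|f\|_\pi^2+\sigma^2\|\nu\|_\pi^2 ,$$
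which is the stated inequality.

For equality we use the extremal configuration of Kantorovich's inequality. Let the chain alternate between two states. The vectors $\mathbf 1=(1,1)$ and $\chi=(1,-1)$ are orthonormal in $L^2(\pi)$. They are eigenvectors of $F$ with eigenvalues
$$a=\frac{1-\gamma}{1-\beta},\qquad b=\frac{1+\gamma}{1+\beta},$$
which satisfy $a+b=2\sigma$ and $ab=\sigma^2/\kappa^2$.

Choose the rewards so that $v=\sqrt b\,\mathbf 1+\sqrt a\,\chi$, and take the single feature $\phi=\sqrt b\,\mathbf 1-\sqrt a\,\chi$. Then $\langle\phi,Fv\rangle_\pi=0$, so $\hat v=0$. Moreover,
$$\|v\|_\pi^2=a+b,\qquad\|v-\Pi v\|_\pi^2=a+b-\frac{(b-a)^2}{a+b}=\frac{4ab}{a+b}.$$
The ratio of these two quantities is $(a+b)^2/(4ab)=\kappa^2$. ∎
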